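# A Converse to Machine Matching: The Converter Controls That Never Self-Excite in Lossless Grids with Passive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching control makes the frequency of a converter proportional to its DC-link voltage, so that the converter obeys the equations of a synchronous machine. We show that a large-signal compatibility requirement forces this design. The setting is a balanced average-switch converter in a lossless AC network with full inductor and capacitor dynamics and no trapped flux. DC sources and generators are passive relative to a steady state. The requirement is that no such grid sustains a phase-locked periodic motion against the damping of its sources. Among all nonlinear dynamic controllers that measure only the DC voltage and keep the frequency positive, it holds for both directions of power flow exactly when every periodic trajectory obeys the matching law. With arbitrary measurements and possibly coupled sources, it holds exactly when the deviation from the matching law is a cyclo-passive damper. Any number of converters that meet this condition can be interconnected without self-excitation. For an explicit damper we obtain a network Lyapunov function with no condition on gains or DC damping. We also prove a small-signal converse for DC-voltage feedback that uses only one classical machine and a PID-controlled DC source.

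## 1 Introduction

Power converters are taking over the task of forming the grid from synchronous machines (SMs). A converter can be programmed almost at will, and it remains debated whether it should imitate a machine at all. Droop control, virtual SMs, and virtual oscillators (Colombino et al., 2019) offer different answers.

Arghir, Jouini and Dörfler (2018) gave an answer based on the DC link. They drive the modulation angle by the DC voltage, and the closed loop then coincides with an SM whose rotor is the DC capacitor. They proved passivity and global stability for one sufficiently damped converter. Their storage function lives in the frame of that converter, so they left networks open. Their work also raises a more basic question: is matching one good design among many, or does operation alongside machines and DC sources require it?

Later work has provided sufficient conditions. Jouini and Sun (2020) prove local synchronization of matched converters with sufficient damping. Tayyebi et al. (2020b) show that matching tolerates DC source saturation where AC-based controls fail. Hybrid angle control is almost globally stabilizing for one converter (Tayyebi et al., 2020a), and is incrementally passive given an angle reference (Miller et al., 2025). Subotić and Groß (2021) combine DC-voltage feedback with power droop in linear reduced-order AC/DC systems. Decentralized small-signal certificates are surveyed by Huang et al. (2026) and developed further by Hallinan and Lestas (2026) and Vorobev et al. (2026). None of these works shows that a particular nonlinear control law is necessary.

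Our tools have classical origins. Robustness against all passive environments is known to require passivity (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). For separately terminated ports this holds up to a scaling (Llewellyn, 1952; Megretski and Treil, 1993). Shifted network energies in polar coordinates appear in De Persis and Monshizadeh (2018) and Yang et al. (2020), and flux coordinates for inverters in Hu et al. (2014). The additional ingredient here is that the switching stage conserves power. This fixes the scaling and turns a dissipation inequality into an equation for the control law.

We make three contributions, all for lossless AC networks with passive sources.

1. We prove a nonlinear converse of matching. If a controller measures only the DC voltage, keeps its frequency positive, and excludes self-excitation for both directions of power flow, then it obeys the matching law on every periodic trajectory (Theorem 2). With arbitrary measurements and possibly coupled sources, the only remaining freedom is a cyclo-passive damper (Theorem 3).
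2. We show that this class is closed under interconnection, and give an explicit member with an exact network Lyapunov function (Theorems 1 and 3).
3. For stable DC-voltage feedback under load, we characterize the linearizations that no classical machine and PID-controlled source can destabilize (Theorem 4).

Section 2 gives the models and the objective. Section 3 treats sufficiency and Section 4 necessity. Section 5 works out an example, and Section 6 concludes.

## 2 The Converter, the Grid, and the Compatibility Objective

### 2.1 Preliminaries and flux coordinates

All AC quantities are balanced, and we identify the $\alpha\beta$-plane with $\mathbb C$. We write $\mathbf e_1=(1,0)^\top$, and $\langle\cdot\rangle$ for the mean over a period.

The *flux* $\psi$ of a node is a primitive of its voltage. Write $\psi=re^{j\theta}$ with $r>0$ and $\theta\in\mathbb R$, and let $i$ be the current injected into the network. Define

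$$
w=\begin{bmatrix}\omega\\ \dot r\end{bmatrix},\quad \omega=\dot\theta,\qquad
F=\begin{bmatrix}\tau\\ f\end{bmatrix}=\begin{bmatrix}\operatorname{Im}(\bar\psi i)\\ \operatorname{Re}(\bar\psi i)/r\end{bmatrix}.
$$

Thus $\tau$ is the electrical torque and $f$ the magnetizing current. Since $\dot\psi=(\dot r+j\omega r)e^{j\theta}$, the injected power is $w^\top F$.

### 2.2 Converter model

Let $v>0$ be the DC-link voltage and $m\in\mathbb C$ the modulation signal. The average-switch model is $\dot\psi=\frac12mv$ and $i_x=\frac12\operatorname{Re}(\bar m i)$, where $i_x$ is the current drawn from the DC link. Hence

$$
v\,i_x=w^\top F. \tag{1}
$$

No current limit is imposed. We count the output filter as part of the network and the DC capacitor as part of the source.

Matching control is $m=j\mu e^{j\theta}$ and $\dot\theta=\eta v$, with constants $\mu,\eta>0$. Its flux is $\psi=\frac{\mu}{2\eta}e^{j\theta}$, so that

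$$
w=\eta v\,\mathbf e_1. \tag{2}
$$

Conversely, (2) implies $m=j\mu e^{j\theta}$ with constant $\mu=2\eta r$.

A *controller* is any rule that generates $m$ from local measurements. It may be nonlinear and have memory or delays. We regard $v$ and $i$ as imposed from outside. A *cycle* is a trajectory of the controlled converter on which, for a suitable primitive $\psi$, the signals $v,r,\omega,F$ are smooth and have a common period.

An *operating point* is a constant cycle $(v^*,r^*,\omega_0,F^*)$ with $\omega_0>0$. Relative to it we set

$$
w^*=\omega_0\mathbf e_1,\quad P^*=\omega_0\tau^*,\quad i_x^*=P^*/v^*,\quad \eta=\omega_0/v^*,\quad x=v/v^*.
$$

### 2.3 Grid model

The AC nodes are converters, generators, and buses. Inductors $L_{kl}$ join nodes to each other or to ground, and bus $n$ has a shunt capacitance $C_n>0$. The inductor equation shows that the trapped flux $L_{kl}i_{kl}-(\psi_k-\psi_l)$ is constant. We work on the invariant set where it is zero. This involves no quasi-static approximation.

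A grid comes with a steady state in which all fluxes rotate at $\omega_0$. Everything behind the DC links and generator terminals is called the *sources*. They form a finite-dimensional time-invariant system whose output $y$ and input $u$ have the components

$$
\begin{aligned}
y_k&=v_k-v_k^*, & u_k&=-(i_{x,k}-i_{x,k}^*) &&\text{at a converter},\\
y_k&=w_k-w^*, & u_k&=-(F_k-F_k^*) &&\text{at a generator}.
\end{aligned}
$$

The angle and magnitude of a generator's flux are the integrals of $w_k$. We assume that the sources have an equilibrium with $u=y=0$ and are *passive*: for some $C^1$ storage $S\ge0$,

$$
d:=y^\top u-\dot S\ge0 .
$$

The sources are *separate* if they consist of one passive system per converter and one per generator.

One example is $C_{dc}\dot v=i_{dc}(v)-i_x$ with $i_{dc}$ nonincreasing, which covers proportional control and saturated sources. Others are PID-controlled sources and RLC networks. A *classical machine* is the generator

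$$
M\dot\omega=-D(\omega-\omega_0)-(\tau-\tau^*),\qquad \dot r=0,\qquad M,D>0 .
$$

### 2.4 Control objective

A smooth solution is *locked periodic* if the source states are periodic, each converter follows a cycle, and over one period all fluxes turn through the same angle. In particular, no poles slip.

**Definition 1 (Compatibility).** A grid *self-excites* if it has a locked periodic solution with $\langle d\rangle>0$. A controller is *compatible* at an operating point if no grid self-excites that has this converter as its only converter and this point in its steady state. It is *compatible with separate sources* if this holds for all such grids whose sources are separate.

For strictly passive sources, self-excitation means sustained hunting or locking to a false steady state. Compatibility asks that the converter never cause either. It does not exclude pole slipping, to which loaded SMs are also subject.

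## 3 Matching Control in Networks

### 3.1 Two power identities

For converters and generators let $q_k=(\theta_k-\omega_0t,\,r_k)$, and for buses let $\chi_n=e^{-j\omega_0t}\psi_n$. In these variables define

$$
W=\sum_{\{k,l\}}\frac{|\psi_k-\psi_l|^2}{2L_{kl}}-\frac{\omega_0^2}{2}\sum_nC_n|\chi_n|^2,\qquad
N=W-\sum_kF_k^{*\top}q_k+\frac12\sum_nC_n|\dot\chi_n|^2 .
$$

**Lemma 1 (Network identity).** The function $N$ is invariant under a common rotation of all fluxes, and

$$
\dot N=\sum_k(w_k-w^*)^\top(F_k-F_k^*), \tag{3}
$$

where the sum runs over converters and generators.

*Proof.* The gradient of the magnetic energy with respect to $\psi_k$ is $i_k$, so $\nabla_{q_k}W=F_k$. The bus equations read $C_n(\ddot\chi_n+2j\omega_0\dot\chi_n)=-\nabla_{\chi_n}W$, and $j\dot\chi_n$ is orthogonal to $\dot\chi_n$. Together with $\dot q_k=w_k-w^*$, this gives (3).

The function $W$ is rotation invariant, and $\nabla_{\chi}W=0$ at the steady state. Hence $\sum_k\tau_k^*=0$, so $N$ is rotation invariant too. $\square$

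To each cycle we attach the two numbers

$$
p_{dc}=\big\langle(v-v^*)(i_x-i_x^*)\big\rangle,\qquad p_{ac}=\big\langle(w-w^*)^\top(F-F^*)\big\rangle .
$$

On a locked periodic solution $S$ and $N$ are periodic. Therefore

$$
\langle d\rangle=\sum_{\text{converters}}(p_{ac}-p_{dc}). \tag{4}
$$

**Lemma 2 (Converter identity).** Let $\alpha\in\mathbb R$ and $c=1-\alpha+\alpha/x$. For any controller, wherever $c\neq0$,

$$
\begin{aligned}
&\alpha(v-v^*)(i_x-i_x^*)-(w-w^*)^\top(F-F^*)\\
&\qquad=-(cw-w^*)^\top\Big(F-\frac{F^*}{c}\Big)+\alpha(\alpha-1)P^*\frac{(x-1)^2}{xc}.
\end{aligned} \tag{5}
$$

For $\alpha=1$, the right-hand side equals $-v^*\sigma^\top(F/v-F^*/v^*)$, where $\sigma=w-\eta v\,\mathbf e_1$ is the *slip*.

*Proof.* By (1) and $\alpha(v-v^*)/v=1-c$, the left-hand side is

$$
-cw^\top F+w^\top F^*+\omega_0\tau-P^*-\alpha P^*(x-1).
$$

Subtracting the first term on the right of (5) leaves $P^*[1/c-1-\alpha(x-1)]$. Now use $1/c-1=\alpha(x-1)/(xc)$ and $1-xc=(\alpha-1)(x-1)$. For $\alpha=1$ we have $c=1/x$, which gives the last claim. $\square$

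Matching control has zero slip. It therefore has $p_{dc}=p_{ac}$ on every cycle, and by (4) a grid of matched converters cannot self-excite.

### 3.2 Closed-loop stability without DC damping

Lemma 2 shows how to add damping without help from the source. With symmetric positive definite $\mathbf D,\mathbf K\in\mathbb R^{2\times2}$, let

$$
\dot\vartheta=\eta v,\qquad \mathbf D\dot\xi+\mathbf K\xi=-F/v,\qquad \theta=\vartheta+\xi_1,\qquad r=r_0+\xi_2, \tag{6}
$$

and $m=2\dot\psi/v$. Here $\sigma=\dot\xi$, and no power set-point is needed.

**Theorem 1 (Damped matching).** Consider a grid as in Section 2.3, with any number of converters under (6), whose closed loop is a locally Lipschitz differential equation. The function

$$
V=S+N+\tfrac12\sum_kv_k^*(\xi_k-\xi_k^*)^\top\mathbf K_k(\xi_k-\xi_k^*)
$$

satisfies

$$
\dot V=-d-\sum_kv_k^*\,\dot\xi_k^\top\mathbf D_k\dot\xi_k\le0 . \tag{7}
$$

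Suppose moreover that:

- each DC link obeys $C_{dc}\dot v=i_{dc}(v)-i_x$, with $i_{dc}$ nonincreasing and possibly constant;
- there is at least one generator, and all generators are classical machines with given flux magnitudes;
- at the steady state, the Hessian of $W$ in the remaining variables is positive definite modulo common rotation.

Then the steady state is Lyapunov stable modulo rotation, and nearby solutions satisfy $(v_k,w_k,F_k)\to(v_k^*,w^*,F_k^*)$ at every converter.

*Proof.* By (3) and Lemma 2,

$$
\dot S+\dot N=-d+\sum_kv_k^*\,\dot\xi_k^\top(F_k/v_k-F_k^*/v_k^*).
$$

Substituting (6) gives (7).

Under the additional hypotheses, take $S=\frac12\sum C_{dc}(v-v^*)^2+\frac12\sum M(\omega-\omega_0)^2$. Let $U$ be $V$ without $S$ and the terms in $\dot\chi$. Modulo rotation, $U$ has a nondegenerate minimum at the steady state. This proves stability, and $U$ has no other critical point nearby.

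Apply LaSalle's principle in a small sublevel set. On an entire solution with $\dot V=0$, each $\xi_k$ is constant, each machine runs at $\omega_0$ with its steady-state torque, and $i_{dc}(v)=i_x^*$ at each link. Since $F/v$ is constant, $i_x=\eta\tau$ is a constant multiple of $v$. Thus $v$ is a bounded entire solution of a scalar affine equation, and so it is constant. Its converter's angle stays bounded relative to a machine, so $v=v^*$, and then $\tau=\tau^*$.

All $q_k$ are now constant. Let $\chi^{\rm av}$ be a limit point of the time averages of $\chi$. The bus equations and all $F_k$ are affine in $\chi$. Averaging therefore shows that, at $\chi^{\rm av}$, we have $\nabla_\chi W=0$, all torques take their steady-state values, and $F_k-F_k^*+v_k^*\mathbf K_k(\xi_k-\xi_k^*)=0$ at each converter. This is a nearby critical point of $U$, hence the steady state up to rotation. $\square$

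No gain condition or separation of time scales is involved. Lossless LC modes that exert no force on the converters and no torque on the machines may persist.

## 4 Necessity of Matching

### 4.1 Grids that sustain a given cycle

**Lemma 3 (Passive realization).** Let $u^\circ,y^\circ$ be smooth $T$-periodic signals in $\mathbb R^p$, and let $C,G>0$ satisfy $\langle y^{\circ\top}u^\circ\rangle>G\langle|y^\circ|^2\rangle$. There is a smooth system with state $(y,z)\in\mathbb R^p\times\mathbb C$ that has a $T$-periodic solution with input $u^\circ$ and output $y^\circ$, and is passive with

$$
S=\tfrac12C|y|^2+\tfrac12|z|^2,\qquad d=G|y|^2+\varepsilon|z|^2,\qquad\varepsilon>0 .
$$

*Proof.* Let $\nu=2\pi/T$ and consider

$$
C\dot y=-Gy+u+|z|^2n,\qquad \dot z=(j\nu-\varepsilon-n^\top y)z .
$$

The stated $S$ and $d$ are valid for any $\mathbb R^p$-valued function $n$. Let $t_z=\arg z/\nu$ modulo $T$. Choose $n$ smooth, zero near $z=0$, and such that

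$$
|z|^2n=C\dot y^\circ(t_z)+Gy^\circ(t_z)-u^\circ(t_z)\qquad\text{for }|z|\ge1 .
$$

With input $u^\circ$, the pair $y=y^\circ$, $z=\sqrt{2E}\,e^{j\nu t}$ is a solution provided that $E\ge\frac12$ and

$$
\dot E=-2\varepsilon E+g,\qquad g=y^{\circ\top}(u^\circ-Gy^\circ-C\dot y^\circ).
$$

We have $\langle g\rangle>0$. The periodic solution is $E=\langle g\rangle/(2\varepsilon)+O(1)$, uniformly in $t$ as $\varepsilon\to0$, so a small $\varepsilon$ suffices. $\square$

For $p=1$, this source is an RC link coupled to a damped LC tank through a modulated transformer.

**Lemma 4 (Test grids).** Fix an operating point and a cycle. If $p_{dc}<p_{ac}$, the controller is not compatible. It is not even compatible with separate sources in each of the following cases:

- (a) $p_{dc}<0<p_{ac}$;
- (b) $v\equiv v^*$ and $p_{ac}>0$;
- (c) $p_{dc}<0$, $w\equiv w^*$ and $F\equiv F^*$.

*Proof.* Connect one generator through an inductor $L$ so small that $L|i|<r$ on the cycle and at the operating point. In both regimes assign it the flux $\psi_g=\psi-Li$, which satisfies the network equation. On the cycle, $\psi_g/\psi$ is periodic and has positive real part. Both fluxes therefore turn through the same angle per period.

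This defines periodic source signals. Their mean supply $\langle y^\top u\rangle$ is $-p_{dc}$ at the DC port and, by (3), $p_{ac}$ at the generator port.

If $p_{dc}<p_{ac}$, apply Lemma 3 with small $G$ to both ports jointly. In case (a), apply it to each port. In case (b), apply it to the generator and use an ideal DC voltage source. In case (c), apply it to the DC port and use a classical machine. This is possible because $\psi_g$ has constant magnitude, rotates at $\omega_0$, and carries the steady-state torque $-\tau^*$. In all cases $\langle d\rangle>0$. $\square$

### 4.2 Controllers that measure only the DC voltage

Call a controller *DC-only* if it generates $m$ from $v$ alone. Its flux does not depend on $i$. Replacing $F$ by any smooth function of the same period therefore turns a cycle into another cycle. In particular, $F^*$ can be chosen freely at given $(v^*,r^*,\omega_0)$.

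**Theorem 2 (Uniqueness of matching control).** Consider a DC-only controller with $\omega>0$ on all its cycles, and fix $(v^*,r^*,\omega_0)$ from an operating point.

1. Suppose it is compatible with separate sources for some $F^*$. Then on each cycle there is a constant $\alpha\ge0$ such that

$$
\dot r=0,\qquad \frac{\omega_0}{\omega(t)}=1-\alpha+\alpha\frac{v^*}{v(t)}\qquad\text{for all }t. \tag{8}
$$

   This remains true if only DC sources with $d\ge G(v-v^*)^2$ are admitted, for any given $G>0$.

2. It is compatible with separate sources for one $F^*$ with $P^*>0$ and one with $P^*<0$ if and only if every cycle satisfies the matching law (2), with $\eta=\omega_0/v^*$.

*Proof.* (1) Fix a cycle and replace its $F$ by $F^*+\phi$, where $\phi$ is an arbitrary smooth function of the same period. By (1),

$$
p_{dc}=p_0+\langle X^\top\phi\rangle,\qquad p_{ac}=\langle Y^\top\phi\rangle,\qquad X=(1-1/x)\,w,\quad Y=w-w^*,
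$$

where $p_0$ does not depend on $\phi$. If $Y\equiv0$, then (8) holds with $\alpha=0$.

Let $Y\not\equiv0$. If $X\equiv0$, then $v\equiv v^*$ because $\omega>0$, and $\phi=Y$ gives case (b) of Lemma 4. If $X$ and $Y$ are linearly independent, or negatively proportional, we can make $p_{ac}>0$ with $p_{dc}$ arbitrarily negative. This is case (a), and Lemma 3 then allows any prescribed $G$ at the DC port.

Hence $Y=\alpha X$ with $\alpha>0$. This says $cw=w^*$, which is (8).

(2) Sufficiency was shown after Lemma 2. For necessity, note that (8) already gives (2) if $v\equiv v^*$. Otherwise $\alpha$ is determined by $v$ and $\omega$, so it is the same for both values of $F^*$. It suffices to show that compatibility at $F^*$ implies

$$
(\alpha-1)P^*\ge0. \tag{9}
$$

Let $\alpha>0$. Since $cw=w^*$, identity (5) gives, for every $\phi$,

$$
\alpha p_{dc}-p_{ac}=\alpha(\alpha-1)P^*\Big\langle\frac{(x-1)^2}{xc}\Big\rangle, \tag{10}
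$$

and $c=\omega_0/\omega>0$. If (9) fails, the right-hand side is negative. As $Y\not\equiv0$, we can choose $\phi$ with $p_{ac}$ positive and so small that $p_{dc}<0$. This is case (a).

Let $\alpha=0$. Then $w\equiv w^*$, and $\phi=0$ gives

$$
p_{dc}=-P^*\big\langle(x-1)^2/x\big\rangle. \tag{11}
$$

If (9) fails, then $P^*>0$ and this is case (c).

Applying (9) with both signs of $P^*$ gives $\alpha=1$. $\square$

The theorem recovers the three features of the design of Arghir et al. (2018): the frequency law has no memory, it is proportional, and the modulation amplitude is constant along the trajectory.

**Remark 1 (Both power directions are needed).** Take (8) as a control law with a fixed $\alpha>0$, on the voltage range where $c>0$. Self-excitation with separate sources requires $p_{dc}\le0\le p_{ac}$ with one inequality strict. By (10), this is impossible whenever (9) holds. $\square$

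### 4.3 Controllers with arbitrary measurements

Part of the next result uses fading memory in the sense of Boyd and Chua (1985).

**Assumption 1.** The controller is a time-invariant map from smooth inputs $(v,F)$ on $\mathbb R$, with values in compact subsets of $(0,\infty)\times\mathbb R^2$, to smooth outputs $(\omega,r)$ with $r>0$. Its cycles are the responses to periodic inputs. For inputs with values in a given compact set:

- $w$ is uniformly bounded;
- for each $\epsilon>0$ there are $\delta,T_0>0$ such that inputs within $\delta$ of each other on $[t-T_0,t]$ give values $w(t)$ within $\epsilon$.

**Theorem 3 (Characterization of compatible controllers).**

1. A controller is compatible at an operating point if and only if

$$
\Big\langle\big(w-\eta v\,\mathbf e_1\big)^\top\Big(\frac Fv-\frac{F^*}{v^*}\Big)\Big\rangle\le0\qquad\text{on every cycle}. \tag{12}
$$

2. If each converter of a grid satisfies (12) at its operating point, the grid does not self-excite, whatever the number of converters and the topology.
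3. Under Assumption 1 and for $P^*>0$, compatibility with separate sources already implies (12).

*Proof.* By Lemma 2, (12) is equivalent to $p_{ac}\le p_{dc}$. Statements 1 and 2 follow from (4) and Lemma 4.

For statement 3, let $\mathcal K\subset\mathbb R^2$ be the closure of the set of pairs $(p_{dc},p_{ac})$ over all cycles. This set is convex. To see it, take two periodic inputs and build a new one that follows each for many periods, with smooth transitions of fixed length. By Assumption 1, its pair approaches any prescribed convex combination of the two original pairs.

By Lemma 4(a), $\mathcal K$ misses the open quadrant $\{p_{dc}<0<p_{ac}\}$. Separating the two sets gives $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_1p_{dc}\ge\lambda_2p_{ac}$ on every cycle. A constant input with $v>v^*$ and $F=0$ has $p_{dc}<0$, so $\lambda_2>0$. Hence, for some $\alpha\ge0$,

$$
\alpha p_{dc}\ge p_{ac}\qquad\text{on every cycle}. \tag{13}
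$$

Suppose $\alpha\notin\{0,1\}$, and apply a constant input with $F=F^*/c$. Whatever the controller does, (5) gives

$$
\alpha p_{dc}-p_{ac}=\frac{\alpha(\alpha-1)P^*(x-1)^2}{\alpha+(1-\alpha)x}.
$$

For $\alpha<1$ this is negative at every $x\neq1$. For $\alpha>1$ it is negative at $x>\alpha/(\alpha-1)$. Both contradict (13).

Suppose $\alpha=0$. Fix a nonconstant periodic $v$, and let $w_\epsilon$ be the response to $F=F^*+\epsilon\phi$. Then (13) reads $\epsilon\langle(w_\epsilon-w^*)^\top\phi\rangle\le0$. Letting $\epsilon\to0$ from both sides gives $\langle(w_0-w^*)^\top\phi\rangle=0$ for all $\phi$, so $w_0\equiv w^*$. By (11), this cycle falls under Lemma 4(c), a contradiction.

Thus $\alpha=1$, which is (12). $\square$

Inequality (12) says that the slip is the output of a system that is cyclo-passive (Hill and Moylan, 1980) with input $F^*/v^*-F/v$. A compatible converter is therefore a matched machine with a damper, and (6) is one instance. The proof of statement 3 uses large DC voltages. Remark 1 shows that on a bounded voltage range some $\alpha>1$ remain possible.

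**Corollary 1 (Tracking and droop).**

1. Let a controller satisfy Assumption 1 and (12). For every periodic $v$, its response to $F=(v/v^*)F^*$ obeys the matching law (2).
2. If a controller is compatible at all its operating points, then any two of them satisfy

$$
\Big(\frac{\omega_1}{v_1}-\frac{\omega_2}{v_2}\Big)\Big(\frac{\tau_1}{v_1}-\frac{\tau_2}{v_2}\Big)\le0 .
$$

*Proof.* (1) Insert $F=v(F^*/v^*+\epsilon\phi)$ in (12) and let $\epsilon\to0$ from both sides. Then $\langle\sigma^\top\phi\rangle=0$ for all $\phi$. (2) Apply (12) at the second point to the constant cycle given by the first. $\square$

The admissible droop curves are thus nonincreasing relations between $\omega/v$ and $\tau/v$.

### 4.4 A converse with a classical machine and a PID source

The sources of Lemma 3 are nonlinear and built for the purpose. A deviation from matching that is visible in the linearization can be exposed with standard equipment.

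Consider a finite-dimensional DC-only controller whose linearized internal dynamics are stable, apart from the angle integrator. Write $\tilde x=x-1$. Let the relative change of the modulation amplitude be $a(s)\tilde x$, and the change of the modulation frequency $b(s)\tilde x$. Here $a$ and $b$ are stable real rational functions, and $a$ and $b/s$ are proper. Matching has $a=0$ and $b=\omega_0$.

Fix an inductance $L$ and a torque $\tau^*\ne0$. Connect a classical machine of flux $\lambda>L|\tau^*|/r^*$, at the load angle $\delta\in(-\pi/2,\pi/2)$ that transfers $\tau^*$. Feed the link by the PID source of Arghir et al. (2018), whose admittance is

$$
Y(s)=(C_{dc}+K_d)s+G+K_i/s .
$$

The capacitance $C_{dc}$ and the total conductance $G=G_{dc}+K_p\ge0$ are fixed.

**Theorem 4 (Small-signal converse).** The linearized system has no eigenvalue with positive real part, for all such $\lambda$ and all $M,D,K_d,K_i>0$, if and only if

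$$
1+a(s)\equiv\alpha,\qquad b(s)\equiv\alpha\omega_0,\qquad(\alpha-1)P^*+Gv^{*2}\ge0
$$

for a constant $\alpha\ge0$. If this holds at both $P^*$ and $-P^*$, then $|\alpha-1|\le Gv^{*2}/|P^*|$.

*Proof.* Linearizing $\dot\psi=\frac12mv$ gives

$$
(s+j\omega_0)(\tilde r/r^*+j\tilde\theta)=j\omega_0(1+a+jb/s)\tilde x .
$$

Hence $w-w^*=k(s)\tilde x$, where

$$
k_1=\omega_0\frac{s^2(1+a)+\omega_0b}{s^2+\omega_0^2},\qquad
k_2=r^*\omega_0s\,\frac{\omega_0(1+a)-b}{s^2+\omega_0^2}. \tag{14}
$$

Both are proper. Their only possible poles in the closed right half-plane are simple poles at $\pm j\omega_0$, and $k_2(0)=0$.

The torque is $\tau=(r\lambda/L)\sin\delta$. Eliminating the machine angle from its linearization gives $\tilde\tau=\zeta h\,\tilde x$, with

$$
h=k_1+\frac{\tan\delta}{r^*}k_2,\qquad \frac1\zeta=\frac{s}{K_s}+\frac1{Ms+D},\qquad K_s=\frac{r^*\lambda}{L}\cos\delta .
$$

A mode with $\operatorname{Re}s>0$ must have $\tilde x\ne0$, because neither the controller nor the machine has a growing mode on its own. By (1), such modes are the roots of

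$$
v^{*2}Y(s)+\Gamma(s)=0,\qquad\Gamma=\omega_0\zeta h+F^{*\top}k-P^*. \tag{15}
$$

*Sufficiency.* Under the stated conditions $k=\alpha\omega_0\mathbf e_1$, so $\Gamma=\alpha\omega_0^2\zeta+(\alpha-1)P^*$. For $\operatorname{Re}s>0$ we have $\operatorname{Re}\zeta>0$ and $\operatorname{Re}Y>G$. Thus (15) has no root there.

*Necessity.* We claim that, for every $\nu>0$ with $\nu\neq\omega_0$,

$$
\operatorname{Re}\Gamma(j\nu)+Gv^{*2}\ge0. \tag{16}
$$

Otherwise put $s_0=\epsilon+j\nu$. As $\epsilon\downarrow0$, the number $-\Gamma(s_0)/v^{*2}-G-C_{dc}s_0$ tends to a point of the open right half-plane. The open sector spanned by $s_0$ and $1/s_0$ exhausts that half-plane. For small $\epsilon$ the number therefore equals $K_ds_0+K_i/s_0$ with $K_d,K_i>0$, and $s_0$ solves (15). This proves the claim.

As $M$ and $D$ vary, $1/\zeta(j\nu)$ covers the set $\{\operatorname{Re}z>0,\ \operatorname{Im}z<\nu/K_s\}$. So $\zeta(j\nu)$ takes arbitrarily large values in every direction of the open right half-plane. Then (16) forces $h(j\nu)$ to be real and nonnegative.

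A simple pole at $j\omega_0$ would make $h(j\nu)$ change sign, so there is none. A proper stable rational function that is real on the imaginary axis is constant. Thus $h$ is a nonnegative constant.

Varying $\lambda$ varies $\delta$, so $k_1$ and $k_2$ are both constant. Since $k_2(0)=0$, we obtain $k=\alpha\omega_0\mathbf e_1$ with $\alpha\ge0$. By (14), $1+a=\alpha$ and $b=\alpha\omega_0$. Finally, $M,D\to0$ gives $\zeta\to0$, and (16) becomes the stated inequality. $\square$

Stiffer DC voltage control widens the admissible range of the constant $\alpha$. It never admits a filter or a derivative term.

### 4.5 Relation to other converter control strategies

Droop control, virtual SMs, and virtual oscillators are usually implemented so that the AC voltage does not depend on $v$. They then have cycles with $w\equiv w^*$, $F\equiv F^*$ and varying $v$. By (11), they are incompatible whenever $P^*>0$. This is the familiar constant-power effect, consistent with the failures reported by Tayyebi et al. (2020b).

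The dual-port law of Subotić and Groß (2021) adds power droop to DC-voltage feedback, and so has the general shape of matching with a damper. Condition (12) gives the exact nonlinear form such a law must take in our setting.

The passivity result of Miller et al. (2025) concerns voltage and current in a common frame. It covers lossy lines but requires an angle reference. The ports used here need no reference, and SMs are passive with respect to them, but line resistances are not.

## 5 Case Study

Theorem 2 detects failures that the linearization at the operating point cannot. Consider the affine law

$$
\omega=\omega_0\big(1+\kappa(x-1)\big),\qquad\dot r=0,\qquad0<\kappa<1,
$$

at no load, $F^*=0$. It has the same linearization as (8) with $\alpha=\kappa$. By Remark 1, that law is compatible with separate sources at this point.

Take $x=1+\rho\cos\nu t$ with $0<\rho<1$, and $\tau=\tau_1\cos\nu t+\tau_2\cos2\nu t$. With $\beta=(1-\sqrt{1-\rho^2})/\rho$, we have

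$$
\frac1x=\frac{1+2\sum_{n\ge1}(-\beta)^n\cos n\nu t}{\sqrt{1-\rho^2}} .
$$

It follows that

$$
p_{ac}=\tfrac12\kappa\rho\,\omega_0\tau_1,\qquad
p_{dc}=p_{ac}+(1-\kappa)\,\omega_0\frac{\beta\tau_1-\beta^2\tau_2}{\sqrt{1-\rho^2}} .
$$

For a 10 kW converter with $v^*=1000$ V, choose $\kappa=0.2$, $\rho=0.1$, $\omega_0\tau_1=200$ W and $\omega_0\tau_2=10$ kW. Then $p_{ac}=2$ W and $p_{dc}\approx-10.1$ W. The converter feeds the oscillation at both ports, and Lemma 4(a) yields a grid that sustains it. For $\kappa=1$, which is matching, the two numbers coincide and the effect disappears.

The effect is small here. This cycle can be sustained only if the DC conductance is below about 2 mS.

## 6 Conclusions

In lossless AC grids with passive sources, machine matching follows from a compatibility requirement. A bidirectional DC-only controller with positive frequency avoids self-excitation exactly when its periodic trajectories obey the matching law. With further measurements and possibly coupled sources, the only freedom is a cyclo-passive damper. These converters can be interconnected in any number, and an explicit damper gives local stability under a static Hessian condition, with one damped machine and no DC damping.

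The requirement is a worst-case one, so a controller that violates it may work well in a given grid. The necessity statements carry over to any larger class of grids. The sufficiency statements do not cover line resistance or current limits, and they do not exclude pole slipping. It remains open whether the nonlinear converse can be proved using only linear DC sources and classical machines.
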